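# When One Anonymous Poll Determines the Community Structure of Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the opinion histogram of a large population reveals about its communities. Agents follow gossip dynamics over a block-structured network, such as a stochastic block model with diverging degree, and a positive fraction of them are stubborn. We assume that every community meets every stubborn state and that the community interaction matrix has nonzero principal minors. The averaging weight and the stubborn states are known and satisfy an arithmetic condition. This condition holds for two stubborn states and any rational weight in $(0,1)$, including $1/2$. We prove that two such models have the same limiting histogram if and only if they coincide after their communities are merged along the coarsest equitable partition. When nothing can be merged, the histogram determines the number of communities, their sizes, and how often their members meet each community. This remains true when all agents have the same expected opinion. For such models in a known compact semialgebraic class, one noisy anonymous poll gives consistent estimates, and a trajectory gives almost exact recovery of the regular agents' labels. The main step is to prove that distinct limiting opinion laws are linearly independent.

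## 1 Introduction

Methods that find communities from opinion dynamics usually track individuals over time or across topics. A survey often provides only one histogram, without names. The communities overlap in this histogram, and they may all have the same mean. This paper studies how much of the community structure can still be read from it.

### 1.1 Related work

Stubborn agents cause persistent opinion fluctuations in gossip models [1]. Xing, He, Fang, and Johansson [2] use time averages of a trajectory to recover two communities and two interaction probabilities. Their method needs the stubborn agents of the two communities to have different average states. They leave open the case of equal stationary expectations, the right condition for several communities, and dynamics over a stochastic block model (SBM).

The paper [3] proves concentration of expected opinions over random graphs and asks how community structure shapes opinion distributions. The paper [4] obtains almost exact recovery for two-community SBMs. It assumes degrees $\omega(\log n)$ and a diverging ratio of link probabilities, and its time-average method again needs different stubborn averages. Other approaches use several trajectories [5], steady states for many topics [6], or covariances along a trajectory [7]. All these recovery methods need to know which agent holds which opinion.

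Como and Fagnani [8] derive the limiting opinion law, and a recursion for its moments, for one homogeneous population with stubborn influence. Propositions 1 and 2 below are multi-community versions of that forward analysis. Our subject is the inverse problem.

Several tools are borrowed. The link between identifiability of mixtures and linear independence is due to Yakowitz and Spragins [9]. Equitable partitions are standard in graph theory [10]. Reducing algebraic relations to first-order difference equations is an idea from Mahler's method [11], and following denominators along orbits is standard for such equations.

### 1.2 Contributions

We consider large networks with a positive fraction of stubborn agents. The results need Assumption 1 (positive exposure to each stubborn state and nonzero principal minors) and Assumption 2 (an arithmetic condition on the known averaging weight and stubborn states).

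1. We determine all linear relations among the limiting laws of the communities. Two communities have the same law exactly when an equitable partition merges them, and distinct laws are linearly independent (Theorem 1).
2. We show that the pooled histogram determines the merged model and nothing more (Theorem 2). The number of communities need not be known. The classification includes models with equal means or identical exposure to stubborn agents.
3. Suppose that nothing can be merged and the model lies in a known compact semialgebraic class. We estimate it consistently from one noisy anonymous poll (Theorem 3). A trajectory of length $\omega(n)$ then yields all but a vanishing fraction of the regular agents' labels (Theorem 4). Both results cover SBMs with arbitrarily slowly diverging degree.

Under these assumptions, the results answer the three questions of [2] in the large-network limit. They do not contain the results of [2], which hold for fixed $n$, or those of [4], where a community may miss some stubborn states.

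### 1.3 Outline

Section 2 states the problem and Section 3 gives the classification. Sections 4 and 5 present and analyze an algorithm. Section 6 gives examples and Section 7 concludes. The longer proofs are in the appendices.

**Notation.** The entrywise product of vectors is $x\odot y$, and $\mathbf 1$ is the all-one vector. An *algebra* is a subspace of $\mathbb C^K$ that contains $\mathbf 1$ and is closed under $\odot$. Algebras correspond to partitions of $\{1,\dots,K\}$: each consists of the vectors that are constant on the cells of one partition. The positive constants $c,C$ may change from line to line and do not depend on $n$ or on time. We write $O_{\mathbb P}$ for order in probability.

## 2 Problem Formulation

### 2.1 Gossip Model with Stubborn Agents

There are $n$ agents, with states $X_i(t)\in[0,1]$. At each step, independently of the past, the pair $\{i,j\}$ is chosen with probability $w_{ij}=w_{ji}$, where $w_{ii}=0$. If $i$ is regular, then
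$$X_i(t+1)=qX_i(t)+pX_j(t),\qquad q\in(0,1),\quad p:=1-q,$$
and likewise for $j$. All other states stay fixed, including those of stubborn agents. The distinct stubborn states are normalized as $0=s_1<\dots<s_M=1$, with $M\ge2$. The initial regular states are arbitrary.

### 2.2 Communities

The regular agents form communities $\mathcal V_1,\dots,\mathcal V_K$. The stubborn agents form finitely many further groups $\mathcal V_l$, $l>K$, each with a common state. Let $\mathcal C(i)$ be the group of agent $i$.

Fix positive group fractions $\nu_k$ and a symmetric nonnegative matrix $[\beta_{kl}]$ with $\sum_{k,l}\nu_k\beta_{kl}\nu_l=2$. The distance of the network from this block structure is
$$\varepsilon_n:=\max_k\Big|\frac{|\mathcal V_k|}n-\nu_k\Big|+\max_{x,y\in[0,1]^n}\Big|\sum_{i,j}\Big(w_{ij}-\frac{\beta_{\mathcal C(i)\mathcal C(j)}}{n^2}\Big)x_iy_j\Big|.$$

**Example 1.** Let $|\mathcal V_k|=\nu_kn+O(1)$. If $w_{ij}$ is proportional to $\beta_{\mathcal C(i)\mathcal C(j)}$ for $i\neq j$, as in [2], then $\varepsilon_n=O(1/n)$. Suppose instead that a graph is drawn from the SBM with link probabilities $\rho_n\beta_{kl}$, where $n\rho_n\to\infty$, and each step chooses a uniform edge. Then $\varepsilon_n=O((n\rho_n)^{-1/2})$ with probability tending to one (Appendix A).

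For $k,l\le K$, put $d_k:=\sum_{l'}\beta_{kl'}\nu_{l'}$, assumed positive, and
$$\theta_k:=\frac{\nu_k}{\nu_1+\dots+\nu_K},\qquad Q_{kl}:=\frac{\beta_{kl}\nu_l}{d_k},\qquad G_{kv}:=\sum_{l'>K\text{ with state }s_v}\frac{\beta_{kl'}\nu_{l'}}{d_k}.$$
Row $k$ of $[Q\ G]$ is the limiting distribution of the partner of an agent in community $k$. A *model* is any triple $\vartheta=(\theta,Q,G)$ in which $\theta$ is a positive probability vector and $[Q\ G]$ is row stochastic.

**Definition 1.** A partition of the communities is *equitable* if any $k,k'$ in the same cell have equal rows of $G$ and satisfy $\sum_{l\in P}Q_{kl}=\sum_{l\in P}Q_{k'l}$ for every cell $P$.

Equivalently, the algebra of the partition contains the columns of $G$ and is $Q$-invariant. The intersection $\mathcal A^*$ of all such algebras gives the coarsest equitable partition. The *reduction* of $\vartheta$ merges each of its cells into one community, adding the entries of $\theta$ and the columns of $Q$. The model is *reduced* if all these cells are singletons. In particular, a model is reduced whenever the rows of $G$ are distinct.

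### 2.3 Community Recovery and Interaction Estimation

A *poll* at time $t$ draws $N$ regular agents independently and uniformly. Each reports its state plus independent noise. The noise law is known and has finite moments of all orders. Identities are not recorded.

**Problem.** Given $q$, the stubborn states, and one poll, estimate $K$ and $\vartheta$. If a trajectory is also available, recover the labels of the regular agents.

## 3 Model Analysis

**Assumption 1.** All entries of $G$ are positive, and all principal minors of $Q$ are nonzero.

**Assumption 2.** One of the following holds.

(a) The weight $q$ is rational, and $s_2,\dots,s_M$ are linearly independent over $\mathbb Q$.

(b) The weight $q$ is transcendental over $\mathbb Q(s_1,\dots,s_M)$.

**Remark 1.** The principal minors of $Q$ are positive multiples of those of $[\beta_{kl}]_{k,l\le K}$. They are nonzero if this matrix is positive definite. For the models of [2], with any number of communities, a minor of size $r$ is a positive multiple of $(w_s-w_d)^{r-1}(w_s+(r-1)w_d)$. Here $w_s,w_d>0$ are the interaction probabilities within and between communities. So these models satisfy Assumption 1 whenever $w_s\ne w_d$. The independence condition in Assumption 2(a) is automatic when $M=2$.

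We first describe the limit of the histogram.

**Proposition 1.** *Suppose that $G$ is positive. There is a unique tuple of laws $\pi_1,\dots,\pi_K$ on $[0,1]$ such that $qX+pY\sim\pi_k$ whenever $X\sim\pi_k$ and*
$$Y\sim\psi_k:=\sum_lQ_{kl}\pi_l+\sum_vG_{kv}\delta_{s_v}$$
*are independent. Iterating this update from any initial laws converges to $(\pi_k)$.*

*Proof.* The update contracts the maximum of the $K$ Wasserstein-1 distances by the factor $q+p\max_k(Q\mathbf 1)_k<1$. ∎

In particular, $\pi_k$ is the law of $\sum_{i\ge0}pq^iY_i$ with independent $Y_i\sim\psi_k$. Its moments satisfy
$$m_{k,r}=\sum_{h=0}^r\binom rh q^hp^{r-h}m_{k,h}\Big(\sum_lQ_{kl}m_{l,r-h}+\sum_vG_{kv}s_v^{r-h}\Big).\tag{1}$$
These equations determine the moments recursively, because $(1-q^r)I-p^rQ$ is strictly diagonally dominant.

**Proposition 2.** *Suppose that $G$ is positive, and let $\mu_{k,r}(t):=|\mathcal V_k|^{-1}\sum_{i\in\mathcal V_k}X_i(t)^r$. For each fixed $r$ and all $t$, conditionally on the network,*
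$$\big(\mathbb E|\mu_{k,r}(t)-m_{k,r}|^2\big)^{1/2}\le C\big(\varepsilon_n+n^{-1/2}+e^{-ct/n}\big).$$

*Proof.* See Appendix B. ∎

Thus, when $\varepsilon_n\to0$ and $t/n\to\infty$, the histogram of the regular agents converges to $\bar\pi:=\sum_k\theta_k\pi_k$. The next theorem allows us to unmix it.

**Theorem 1 (Linear independence).** *Under Assumptions 1 and 2, $\pi_k=\pi_l$ if and only if $k$ and $l$ lie in the same cell of the coarsest equitable partition. The laws of the different cells are linearly independent.*

*Proof.* See Appendices C and D. ∎

**Theorem 2 (Identifiability).** *Consider models satisfying Assumption 1, with a common $q$ and common stubborn states.*

*(i) Under Assumption 2, two models have the same $\bar\pi$ if and only if their reductions coincide up to relabeling.*

*(ii) For each $\bar K$ there is $r_0=r_0(\bar K,M)$ with the following property. Take two models with at most $\bar K$ communities and a mixture of the laws $\pi_k$ of each. If the mixtures have the same first $r_0$ moments, they are equal.*

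*(iii) For arbitrary stubborn states and each $\bar K$, the equivalence in (i) holds among models with at most $\bar K$ communities for all but finitely many $q$. The exceptional set does not depend on the models.*

*Proof.* (i) By Theorem 1, the laws are constant on cells. They solve the fixed-point equation of the reduction, so $\bar\pi$ depends only on the reduction.

Conversely, let $(\theta,Q,G)$ and $(\theta',Q',G')$ have the same $\bar\pi$. Form their disjoint union, with matrix $\operatorname{diag}(Q,Q')$ and with $G,G'$ stacked. It satisfies Assumption 1. By Theorem 1, the cells of each of the three systems are its classes of equal laws. By linear independence, each cell of the union has the same mass under $\theta$ and $\theta'$. It therefore consists of one cell from each model. Equitability in the union shows that this matching identifies the two reductions.

(ii) By (1), the moments are rational functions of the mixture weights and of $Q,G,q,s_1,\dots,s_M$. Their denominators do not vanish on the models considered. Fix the two numbers of communities. By Hilbert's basis theorem, finitely many numerators of the moment differences generate the ideal of all of them. If these vanish, all moments agree, and so do the laws.

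(iii) By (ii) and the Tarski–Seidenberg theorem [12], the set of $q$ for which the equivalence fails is a finite union of points and intervals. It is countable by (i) with Assumption 2(b), so it is finite. ∎

**Remark 2.** Suppose that the model is reduced and $Q$ is irreducible. The identities $d_k\theta_kQ_{kl}=d_l\theta_lQ_{lk}$ determine $(d_k)$ up to a factor, and $\beta_{kl}\propto d_kQ_{kl}/\theta_l$. So the histogram determines all interaction probabilities between communities up to one common factor. That factor cannot be identified, because meetings between two stubborn agents change nothing.

## 4 Joint Recovery and Estimation Algorithm

For $k\le\bar K$, let $\Theta_k$ be a known compact semialgebraic set of models with $k$ communities that satisfy Assumption 1. We take it to be closed under relabeling. For example, one can impose a common positive lower bound on the entries of $\theta$ and $G$ and on the absolute principal minors of $Q$.

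Let $\mathbf m_k(\vartheta):=(m_{k,1},\dots,m_{k,r_0})$, computed from (1), and let $\Psi(\vartheta):=\sum_k\theta_k\mathbf m_k(\vartheta)$. Let $f_r$ be the polynomial of degree $r$ with $\mathbb Ef_r(x+\text{noise})=x^r$, which is found from a triangular linear system.

**Algorithm 1.** The input is a poll, a tolerance $\eta_n$, and optionally a trajectory of length $T$.

1. Let $\hat m_r$ be the average of $f_r$ over the responses, for $1\le r\le r_0$.
2. **Number of communities.** Let $\hat K$ be the least $k$ with $\operatorname{dist}(\hat m,\Psi(\Theta_k))\le\eta_n$. Report failure if there is none.
3. **Interaction estimation.** Let $\hat\vartheta$ minimize $\|\hat m-\Psi(\cdot)\|$ over $\Theta_{\hat K}$.
4. **Community recovery.** If a trajectory is given, compute $S_{i,r}:=T^{-1}\sum_{t<T}X_i(t)^r$ for $r\le r_0$. Give each regular agent $i$ the label $k$ that minimizes $\|S_i-\mathbf m_k(\hat\vartheta)\|$.

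## 5 Convergence Analysis

Put $\delta_n:=\varepsilon_n+n^{-1/2}+N^{-1/2}+e^{-ct/n}$, with $c$ from Proposition 2 for orders up to $r_0$. For a random network, replace $\varepsilon_n$ by a deterministic bound that holds with probability tending to one.

**Theorem 3 (Estimation from one poll).** *Suppose that Assumption 2 holds and that the true model $\vartheta\in\Theta_K$, $K\le\bar K$, is reduced. Let $\eta_n\to0$ and $\delta_n/\eta_n\to0$. Then $\mathbb P\{\hat K=K\}\to1$. Moreover, for some $\alpha>0$ and up to relabeling,*
$$\|\hat\vartheta-\vartheta\|=O_{\mathbb P}(\delta_n^\alpha).$$
*One can take $\alpha=1$ for all reduced $\vartheta$ outside a semialgebraic subset of $\Theta_K$ of smaller dimension.*

**Theorem 4 (Almost exact recovery).** *Under the conditions of Theorem 3, let $T\ge n$. Up to relabeling, the fraction of regular agents mislabeled by Algorithm 1 is $O_{\mathbb P}(\varepsilon_n+n^{-1/2}+\sqrt{n/T})$.*

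*Proof of Theorems 3 and 4.* See Appendix E. ∎

**Remark 3.** Reducedness cannot be dropped for these statistics. Communities in one cell have the same limiting law, so their time-averaged moments have the same limits too. We give no explicit bound on $r_0$, $\alpha$, or the constants, and we do not claim that Step 3 is computationally efficient.

## 6 Examples

**The two-community model of [2].** Let the two communities, including their stubborn members, contain fractions $\phi_1,\phi_2$ of the agents. Let $\xi_{kv}$ be the fraction of community $k$ that is stubborn with state $s_v$. Then
$$G_{1v}-G_{2v}=\frac{\phi_1\phi_2(w_s^2-w_d^2)}{(w_s\phi_1+w_d\phi_2)(w_s\phi_2+w_d\phi_1)}(\xi_{1v}-\xi_{2v}).$$
For $w_s\ne w_d$, the model is therefore reduced exactly when $\xi_1\ne\xi_2$. Under Assumption 2, any difference in stubborn composition suffices, even if the stubborn averages agree. The histogram then determines $w_s/w_d=Q_{11}\theta_2/(Q_{12}\theta_1)$.

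**Equal means and equal exposures.** Let $q=1/2$, $M=2$, and
$$Q=\frac1{16}\begin{bmatrix}6&1&1\\1&5&2\\1&2&9\end{bmatrix},\qquad G=\frac18\begin{bmatrix}2&2\\2&2\\1&1\end{bmatrix}.$$
All three laws are symmetric about $1/2$, and communities 1 and 2 have the same exposure to stubborn agents. The model is still reduced, because $Q_{13}\ne Q_{23}$. No other reduced model satisfying Assumption 1 has its histogram, whatever its number of communities.

**Some hypothesis is needed.** Take $q=1/2$, $Q=0$, and stubborn states $0,1/2,1$. A community that meets just two stubborn states, with equal probabilities, has the uniform law between them. The uniform law on $[0,1]$ is the average of those on $[0,1/2]$ and $[1/2,1]$. So two different reduced models share a histogram. This example violates both assumptions.

## 7 Conclusion and Future Work

Under Assumptions 1 and 2, the limiting histogram contains exactly the information in the reduced block model. We do not know whether the condition on principal minors or the arithmetic condition can be removed. In particular, $q=1/2$ with three equally spaced stubborn states is not covered. Explicit moment bounds, an unknown averaging weight, and networks of bounded degree also remain open.

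## Appendix A. Proof of Example 1

Let $[a_{ij}]$ be the adjacency matrix of the SBM. We use the usual cut-norm argument. By bilinearity, it suffices to take $x,y\in\{0,1\}^n$.

The sum $\sum_{i,j}(a_{ij}-\mathbb Ea_{ij})x_iy_j$ has one bounded independent term for each unordered pair, and its variance is $O(n^2\rho_n)$. By Bernstein's inequality, for large $C$ its absolute value exceeds $Cn\sqrt{n\rho_n}$ with probability at most $2e^{-2n}$. Take a union bound over the $4^n$ choices of $x,y$.

The choice $x=y=\mathbf 1$ shows that the number of edges is $n^2\rho_n(1+O((n\rho_n)^{-1/2}))$. Dividing by this number gives the claim. ∎

## Appendix B. Proof of Proposition 2

We may assume $|\mathcal V_k|\ge\nu_kn/2$ for all $k$, since otherwise the bound is trivial. Put $Y_{k,h}:=\sum_lQ_{kl}\mu_{l,h}+\sum_vG_{kv}s_v^h$. For a regular agent $i\in\mathcal V_k$, the conditional expected increment of $X_i^r$ is
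$$\Delta_{i,r}=\sum_jw_{ij}\big((qX_i+pX_j)^r-X_i^r\big).$$
The definition of $\varepsilon_n$ gives $\sum_i|\sum_j(w_{ij}-\beta_{\mathcal C(i)\mathcal C(j)}/n^2)y_j|\le2\varepsilon_n$ for every $y\in[0,1]^n$. Expanding the power, we obtain
$$n\Delta_{i,r}=d_k\Big(\sum_{h=0}^r\binom rhq^hp^{r-h}X_i^hY_{k,r-h}-X_i^r\Big)+e_{i,r},\qquad\frac1n\sum_i|e_{i,r}|\le C\varepsilon_n.\tag{2}$$

Let $x_r:=(\mu_{k,r}-m_{k,r})_{k\le K}$. Average (2) over $\mathcal V_k$ and subtract (1). The conditional expected increment of $x_r$ is
$$\frac1n\Big(-H_rx_r+O\big(\varepsilon_n+\textstyle\sum_{h<r}\|x_h\|\big)\Big),\qquad H_r:=\operatorname{diag}(d)\big((1-q^r)I-p^rQ\big).$$
The increment itself is $O(1/n)$. The matrix $\operatorname{diag}(\nu)H_r$ is symmetric and strictly diagonally dominant with positive diagonal, so it is positive definite. Hence $V_r:=\mathbb E\sum_k\nu_kx_{r,k}^2$ satisfies
$$V_r(t+1)\le\Big(1-\frac cn\Big)V_r(t)+\frac Cn\Big(\varepsilon_n^2+\frac1n+\sum_{h<r}V_h(t)\Big).$$
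For small fixed $\zeta>0$, the sum $\sum_{h\le r}\zeta^hV_h$ satisfies the same inequality without the last sum. Iterating it proves the result. ∎

## Appendix C. Algebraic Relations Among the Laplace Transforms

Assumptions 1 and 2 hold throughout Appendices C and D. Put
$$\varphi_k(z):=\int e^{zx}\pi_k(dx),\qquad g_k(z):=\sum_vG_{kv}e^{s_vz},\qquad\lambda:=p/q.$$
Proposition 1 gives
$$\varphi(z/q)=\varphi(z)\odot\big(g(\lambda z)+Q\varphi(\lambda z)\big).\tag{3}$$
This appendix shows that relations among these functions are governed by an invariant ideal with constant coefficients. Appendix D studies the zeros of that ideal.

### C.1 Setting

Let $\Gamma:=\sum_v\mathbb Z[\lambda^{\pm1}]s_v$ under Assumption 2(a), and $\Gamma:=\sum_v\mathbb Z[q^{\pm1},p^{\pm1}]s_v$ under 2(b). Let $\mathcal E$ be the ring of finite complex linear combinations of $e^{\omega z}$, $\omega\in\Gamma$. Let $\mathcal F$ be its fraction field. Since $1/q=1+\lambda$, the map $\sigma R(z):=R(z/q)$ preserves both.

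We call the case $q=1/2$, $M=2$ *special*. In that case put $\kappa:=e^z-1$ and $\chi:=\sigma\kappa/\kappa=1+e^z$. Otherwise put $\kappa=\chi=1$.

Introduce vectors of variables $u_j=(u_{k,j})_{k\le K}$, one for each *level* $j\ge0$. If $q=1/2$, use only level $0$ and read $u_{j+1}$ as $u_0$. Let $I\subset\mathcal F[u]$ be the kernel of the evaluation $u_{k,j}\mapsto\varphi_k(\lambda^jz)/\kappa(z)$. It is a prime ideal. Extend $\sigma$ to a ring endomorphism of $\mathcal F[u]$ by
$$\sigma u_j:=\chi^{-1}u_j\odot\big(g(\lambda^{j+1}z)+\kappa Qu_{j+1}\big).\tag{4}$$
By (3), $\sigma I\subset I$.

The *multiplier* $\gamma_A$ of a monomial $A$ is the product of $g_k(\lambda^{j+1}z)/\chi$ over its factors $u_{k,j}$. Thus $\sigma A$ equals $\gamma_AA$ plus a combination of proper multiples of $A$.

Since $Q_{kk}\neq0$, we have $0<g_k(0)<1$. The values $\gamma_A(0)$ therefore form a sequence that decreases from $1$ to $0$. The *order* of $A$ is the position of $\gamma_A(0)$ in this sequence, counted from zero. Proper multiples have larger order, and the degree tends to infinity with the order. Let $\mathcal F[u]_{>h}$ be the span of the monomials of order greater than $h$.

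### C.2 A scalar difference equation

**Lemma 1.** *Let $A,B$ be monomials, with the order of $B$ at least that of $A$. Let $E$ be a complex linear combination of coefficients of $B'$ in $\sigma A'$, over monomials $A'\neq B'$ with $\gamma_{A'}=\gamma_A$ and $\gamma_{B'}=\gamma_B$. If $R\in\mathcal F\setminus\{0\}$ satisfies*
$$\gamma_B\,\sigma R-\gamma_AR=E,\tag{5}$$
*then $R$ is constant and $\gamma_A=\gamma_B$.*

*Proof.* Multiplying (5) by a power of $\chi$ gives $P_B\sigma R-P_AR\in\mathcal E$. Here $P_A$ and $P_B$ are products of factors $\sum_vc_ve^{s_v\lambda^jz}$ with all $c_v>0$. We first show that $R\in\mathcal E$.

*Step 1: denominators under Assumption 2(a).* Write $q=a/b$ in lowest terms. Put $y_v:=e^{s_vz/N_0}$ for $2\le v\le M$, where $N_0$ is a sufficiently high power of $a(b-a)$. These functions are algebraically independent. Each factor of $P_A$ and $P_B$ has the form $c_1+\sum_{v\ge2}c_vy_v^{\,e}$, where $e$ is a positive integer prime to $b$. Also,
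$$R=U(y^a)/D(y^a),\qquad\sigma R=U(y^b)/D(y^b),$$
with coprime Laurent polynomials $U,D$. We take $D$ to be a polynomial divisible by no variable. Suppose that its degree $\delta$ is positive.

Power maps of the torus are finite, so they preserve coprimality. Hence $D(y^b)$ divides $P_BD(y^a)$. Let $D_1$ be the product, with their multiplicities in $D(y^b)$, of the irreducible factors of $D(y^b)$ that divide $P_B$. Then $D(y^b)/D_1$ divides $D(y^a)$, so $\deg D_1\ge(b-a)\delta$.

Let $\zeta$ range over the $b^{M-1}$ vectors of $b$-th roots of unity. Every $D_1(\zeta\odot y)$ divides $D(y^b)$. These polynomials are pairwise coprime, for the following reasons.

- If $M\ge3$, each factor $c_1+\sum c_vy_v^e$ defines a smooth projective hypersurface of positive dimension, so it is irreducible. Translation by $\zeta\ne\mathbf 1$ keeps its constant term and destroys the positivity of another coefficient.
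- If $M=2$, a common root of $D_1(y)$ and $D_1(\zeta y)$ satisfies $y^e<0$ and $(\zeta y)^{e'}<0$. Thus $\zeta^{ee'}=(-1)^{e+e'}$. If $b$ is even, then $e,e'$ are odd. If $b$ is odd, no power of $\zeta$ is $-1$. In both cases $\zeta^{ee'}=1$, so $\zeta=1$.

It follows that
$$b^{M-1}(b-a)\delta\le b^{M-1}\deg D_1\le b\delta.$$
So $M=2$ and $b=a+1$, and up to constant factors
$$D(y^b)=D(y^a)D_1(y)=\prod_\zeta D_1(\zeta y).$$

In particular, if $y^a$ is a root of $D$, then so is $y^b$. Given a root $x$, iteration shows that $y^{b^i}$ is a root whenever $y^{a^i}=x$. This gives $a^i$ distinct roots for every $i$. Hence $a=1$ and $b=2$, which is the special case.

Now $D(y)$ is proportional to $D_1(-y)$, so its roots are positive. They are closed under squaring, so the only root is $1$. Thus $R$ has a pole at $z=0$, of some order $i\ge1$. The leading terms of (5) give $2^{-i}\gamma_B(0)=\gamma_A(0)$. This contradicts $\gamma_B(0)\le\gamma_A(0)$. Hence $R\in\mathcal E$.

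*Step 2: denominators under Assumption 2(b).* The group $\Gamma$ is free abelian, by partial fractions in $q$. So $\mathcal E$ has unique factorization, and $\sigma$ is an automorphism of it. Write $R=U/D$ in lowest terms. Then $\sigma D\mid P_BD$ and $D\mid P_A\sigma D$.

Let $\mathbb K:=\mathbb Q(s_1,\dots,s_M)$. For a nonzero nonunit $P\in\mathcal E$, let $W(P)$ be the $\mathbb K$-span of the differences of its exponents. This space is nonzero and finite dimensional, and $W(\sigma P)=q^{-1}W(P)$. By transcendence of $q$, the elements $\sigma^iP$ are pairwise nonassociate. Also, $P\mid P'$ implies $W(P)\subset W(P')$, because Newton polytopes add under multiplication.

Suppose that $P$ is an irreducible factor of $D$. Let $i\le i'$ be the least and greatest integers for which $\sigma^iP$ and $\sigma^{i'}P$ divide $D$. Then $\sigma^iP\mid P_A$ and $\sigma^{i'+1}P\mid P_B$. Their spaces $W$ are therefore $\lambda^j\mathbb K$ and $\lambda^{j'}\mathbb K$ for some $j,j'$. This gives $q^{i'+1-i}\lambda^{j'-j}\in\mathbb K$, contrary to transcendence. Hence $R\in\mathcal E$.

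*Step 3: conclusion outside the special case.* Both multipliers have least exponent $0$. Let $\omega_A,\omega_B$ be their greatest exponents. The exponents of $E$ lie in $[0,\omega_A]$, and $E\ne0$ implies $\omega_B>\omega_A$.

If $R$ had a negative exponent, the least exponent of $\gamma_B\sigma R$ could not cancel in (5). So its exponents are nonnegative. If $E\ne0$, the greatest exponent of $\gamma_B\sigma R$ then cannot cancel. Hence $E=0$, and $\gamma_A\sigma(1/R)=\gamma_B/R$.

Outside the special case, Steps 1 and 2 did not use the orders of $A$ and $B$. So they also give $1/R\in\mathcal E$, and $R$ is a multiple of one exponential. Comparing least exponents in (5) shows that $R$ is constant. Then $\gamma_A=\gamma_B$.

*Step 4: conclusion in the special case.* The functions $\gamma_A,\gamma_B,E$ are rational in $y=e^z$ and finite at $y=0,\infty$, where $\gamma_B$ is nonzero. A pole of $R$ at either point would have twice its order in $\sigma R$ and could not cancel. So the Laurent polynomial $R$ is constant.

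Every term of $E$ contains $\kappa$, so $E$ vanishes at $z=0$. Thus $\gamma_A(0)=\gamma_B(0)$, and no $B'$ is a proper multiple of an $A'$. Hence $E=0$ and $\gamma_A=\gamma_B$. ∎

### C.3 An ideal with constant coefficients

Call a polynomial in $\mathbb C[u]$ *pure* if all its monomials have the same multiplier.

**Proposition 3.** *There is an ideal $J\subset\mathbb C[u]$, spanned by pure polynomials, such that:*

*(i) $I\subset\mathcal FJ$, and $J\subset I+\mathcal F[u]_{>h}$ for every $h$;*

*(ii) $\sigma J\subset\mathcal FJ$;*

*(iii) $J$ contains no monomial, including $1$.*

*Proof.* Let $I_i$ be the space of order-$i$ parts of those elements of $I$ that have no term of smaller order. It is spanned by its nonzero elements of minimal support. Let $f=\sum_BR_BB$ be one of them, with $R_A=1$ for some $A$.

The polynomial $\sum_B(\gamma_B\sigma R_B-\gamma_AR_B)B$ lies in $I_i$ and has smaller support, so it vanishes. By Lemma 1, $f$ has constant coefficients and is pure. Thus $I_i=\mathcal FJ_i$, where $J_i:=I_i\cap\mathbb C[u]$ is spanned by pure polynomials. Put $J:=\bigoplus_iJ_i$. This is an ideal, because multipliers are multiplicative.

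(i) Let $\bar I_h$ be obtained from $I$ by discarding all terms of order greater than $h$. It suffices to prove
$$\bar I_h=\mathcal F(J_0+\dots+J_h).\tag{6}$$
This holds for $h=0$. Assume it for $h-1$. The elements of $\bar I_h$ having only terms of order $h$ form $\mathcal FJ_h$. So it is enough to show $J_i\subset\bar I_h$ for all $i\le h$. We use descending induction on $i$, starting from $i=h$.

Choose monomials of order $h$ that form a basis $\mathcal B$ modulo $J_h$. Since $J_h$ is spanned by pure polynomials, every monomial of order $h$ is congruent to a complex combination of members of $\mathcal B$ with the same multiplier.

Let $f\in J_i$ be pure, with multiplier $\gamma_A$ and $i<h$. By (6) for $h-1$, some $\tilde f=f+\sum_{B\in\mathcal B}R_BB$ lies in $\bar I_h$. Since $\sigma$ does not lower orders, the truncation of $\sigma\tilde f-\gamma_A\tilde f$ also lies in $\bar I_h$.

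All its terms have order greater than $i$. Its part of order less than $h$ lies in $\mathcal FJ$, by (6) for $h-1$. That part therefore lies in $\bar I_h$, by the descending induction. So the remaining part lies in $\mathcal FJ_h$:
$$\sum_{B\in\mathcal B}(\gamma_B\sigma R_B-\gamma_AR_B)B+(\sigma f)_{\text{order }h}\in\mathcal FJ_h.$$
In the basis $\mathcal B$, each $R_B$ satisfies an equation of the form (5). Since $\gamma_B(0)<\gamma_A(0)$, Lemma 1 forces $R_B=0$. Hence $f\in\bar I_h$, which proves (6).

(ii) For $f\in J$, part (i) gives $\sigma f\in I+\mathcal F[u]_{>h}\subset\mathcal FJ+\mathcal F[u]_{>h}$. Take $h$ larger than every order occurring in $\sigma f$.

(iii) We need two estimates for large $T$. First, $\varphi_k(-T)\ge G_{k1}\varphi_k(-qT)$ implies
$$\varphi_k(-T)\ge cT^{-C_0}.\tag{7}$$

Second, let $b(\epsilon)$ be the largest $\pi_k$-mass of an interval of length $\epsilon$. Fix $h$ with $q^h<p/2$. A sample of $\pi_k$ can be written as $pY_0+W+q^hX'$, with independent terms, $Y_0\sim\psi_k$, and $X'\sim\pi_k$. Given $W$, an interval of length $\epsilon<p/2$ cannot be reached both when $Y_0=0$ and when $Y_0=1$. Hence
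$$b(\epsilon)\le\big(1-\min\{G_{k1},G_{kM}\}\big)\,b(\epsilon/q^h),$$
and $b(\epsilon)\le C\epsilon^{c_0}$ for some $c_0>0$. Let $P_T$ be the centered Cauchy law of scale $T$. For independent $X,X'\sim\pi_k$,
$$\int|\varphi_k(\mathrm iy)|^2P_T(dy)=\mathbb Ee^{-T|X-X'|}\le CT^{-c_0}.\tag{8}$$

Suppose that a monomial $A$ lies in $J$. Write $\varphi^A$ for its value at $u_{k,j}=\varphi_k(\lambda^jz)$. For any $r$, part (i) gives, after clearing denominators, a finite identity
$$D\varphi^A=\sum_{\deg B\ge r}U_B\varphi^B,\qquad D,U_B\in\mathcal E,\quad D\ne0.$$
Multiply by an exponential so that the least exponent of $D$ is $0$. Then $D\varphi^A$ is bounded and analytic on $\operatorname{Re}z\le0$, and $D(-T)$ has a nonzero limit. Each $U_B$ is bounded on the imaginary axis. Subharmonicity, Jensen's inequality, and (8) give
$$\log|D\varphi^A(-T)|\le\int\log|D\varphi^A(\mathrm iy)|\,P_T(dy)\le C_r-\tfrac12rc_0\log T.$$
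By (7), the left side is at least $-C_0(\deg A)\log T-C_r'$. For large $r$, letting $T\to\infty$ gives a contradiction. ∎

We record two consequences. By (i), $I\cap\mathbb C[u]\subset J$. Also, for real $z$, the zero set of $J$ is mapped into itself by the substitution (4) evaluated at $z$. Indeed, for $f\in J$, part (ii) expands $\sigma f$ in a basis of $J$. The coefficients are complex combinations of those of $\sigma f$, so they are finite at $z$.

## Appendix D. Proof of Theorem 1

It suffices to prove that the vectors $\varphi(z)$ span $\mathcal A^*$. Start the iteration of Proposition 1 from point masses at $0$. By (3), the transform of each iterate takes values in $\mathcal A^*$, so $\varphi(z)\in\mathcal A^*$. It remains to show that
$$c^T\varphi\equiv0\quad\Longrightarrow\quad c^Tx=0\ \text{ for all }x\in\mathcal A^*.\tag{9}$$
Let $\mathcal A^0$ be the algebra generated by the columns of $G$. It contains $g(z)$ and $Q\mathbf 1=\mathbf 1-g(0)$. Put $L:=\operatorname{diag}(g(0))^{-1}Q$.

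### D.1 The case $q\neq1/2$

*Homogeneity.* The multiplier of a monomial determines its degree at each level.

- Under Assumption 2(b), these degrees can be read from the greatest exponent, since $\lambda$ is transcendental.
- Under 2(a), the levels have different exponents $e$ in Step 1 of Lemma 1. For $M\ge3$, use unique factorization.
- Under 2(a) with $M=2$, the roots of least positive argument $\pi/e$ identify the factors with the largest $e$, up to constants. Remove these factors and repeat.

So the zero set of $J$ is invariant under scaling each level separately.

*Two moves.* Let $Z$ be the set of zeros $x=(x_j)_{j\ge0}$ of $J$ with no zero coordinate. By Proposition 3(iii), $J$ generates a proper ideal of $\mathbb C[u^{\pm1}]$. A maximal ideal containing it has a residue field of countable dimension over $\mathbb C$, which must be $\mathbb C$. Hence $Z\ne\emptyset$.

The following moves and their inverses preserve $Z$.

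- (M1) For real $z$, multiply every $x_j$ entrywise by $g(\lambda^{j+1}z)$.
- (M2) For one level $j$ and $\tau\in\mathbb C$, multiply $x_j$ entrywise by $\mathbf 1+\tau Lx_{j+1}$, provided that this vector has no zero entry.

For (M1), this follows from purity. For (M2), combine (4) at $z=0$ with an inverse of (M1). This shows that $x\mapsto(x_j\odot(\mathbf 1+Lx_{j+1}))_j$ preserves the zeros of $J$. Conjugate this map by the scaling with factor $\tau\neq0$ at level $j+1$ and factor $\epsilon$ at all other levels. Letting $\epsilon\to0$ gives (M2).

For its inverse, take $f\in J$. The value of $f$ after $i$ repetitions of (M2) is a finite exponential sum in $i$. It vanishes for all $i\ge0$, so it vanishes for $i=-1$.

*Spans of an orbit.* Let $O\subset Z$ be one orbit under these moves and their inverses. Put $\Lambda_j:=\operatorname{span}\{x_j:x\in O\}$. By (M1), $\mathcal A^0\odot\Lambda_j\subset\Lambda_j$. We claim that
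$$\Lambda_j\odot Q\Lambda_{j+1}\subset\Lambda_j.\tag{10}$$

Take $x,x'\in O$ and a sequence of moves from $x$ to $x'$. Delete the moves (M2), and their inverses, at levels up to $j$. This does not affect higher levels. The resulting point of $O$ has $x'_{j+1}$ at level $j+1$. At level $j$ it has $v\odot x_j$, with $v$ an invertible element of $\mathcal A^0$. Applying (M2) with small $\tau$ gives $v\odot x_j\odot Lx'_{j+1}\in\Lambda_j$. Multiplying by an element of $\mathcal A^0$ proves (10).

Let $\mathcal A_j$ be the algebra generated by $\mathcal A^0$ and $Q\Lambda_{j+1}$. Then $\mathcal A_j\odot\Lambda_j\subset\Lambda_j$, and $\Lambda_j$ contains a vector with no zero entry. Since $Q$ is invertible,
$$\dim\Lambda_j\ge\dim\mathcal A_j\ge\dim Q\Lambda_{j+1}=\dim\Lambda_{j+1}.$$
These dimensions stabilize. So for all $j\ge j_0$, equality holds throughout and $Q\Lambda_{j+1}=\mathcal A_j$.

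Since $Q\mathbf 1\in\mathcal A_j$, we get $\mathbf 1\in\Lambda_{j+1}$. Therefore $\mathcal A_{j+1}\subset\Lambda_{j+1}$, and the two are equal by dimension. Thus $Q\mathcal A_{j+1}=\mathcal A_j$ for $j\geq j_0$.

The algebra $\bigcap_{j>j_0}\mathcal A_j$ is then $Q$-invariant and contains $\mathcal A^0$. Hence $\mathcal A^*\subset\Lambda_{j_0+1}$. If $c^T\varphi\equiv0$, then $c^Tu_{j_0+1}\in J$, so $c$ annihilates $\Lambda_{j_0+1}$. This proves (9).

### D.2 A lemma on invariant varieties

When $q=1/2$ there is only one level, so the preceding argument is unavailable. We use the following lemma instead.

**Lemma 2.** *Let $\ell:\mathbb C^K\to\mathbb C^K$ be affine, with a linear part whose principal minors are nonzero. Put $\Phi_\tau(x):=x\odot(\mathbf 1+\tau\ell(x))$. If an irreducible algebraic set $Z\subset\mathbb C^K$ satisfies $\Phi_\tau(Z)\subset Z$ for all $\tau\in\mathbb C$, then $Z$ is an affine subspace.*

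*Proof.* The quadratic part of $\Phi:=\Phi_1$ vanishes only at $x=0$, as the principal minor on the support of $x$ shows. So $\Phi$ is finite and extends to a morphism of projective space given by quadratic forms. By the projection formula, it has degree $2^d$ on every irreducible $d$-dimensional set that it maps into itself.

We use induction on $d=\dim Z$. The case $d=0$ is clear. For $d\ge1$, the map $\Phi$ is not the identity on $Z$. So there is $k$ such that neither $x_k$ nor $\ell_k$ vanishes identically on $Z$. Let $Y$ be the Zariski closure of
$$\{\Phi_{-1/\ell_k(x)}(x):x\in Z,\ \ell_k(x)\ne0\}.$$
It is irreducible.

*Claim.* Let $f$ be an affine function, not identically zero on $Z$, such that
$$f\circ\Phi_\tau=(1+\tau\ell_k)f\quad\text{on }Z,\text{ for all }\tau.\tag{11}$$
Then $Z\cap\{f=0\}=Y$.

By (11), this zero set contains $Y$ and is invariant under all $\Phi_\tau$. Each of its components $Y'$ has dimension $d-1$. Each is also invariant, because the closure of the image of $\mathbb C\times Y'$ under $(\tau,x)\mapsto\Phi_\tau(x)$ is irreducible and contains $Y'$. Therefore, as cycles on $Z$,
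$$\Phi_*\operatorname{div}f=2^{d-1}\operatorname{div}f.$$

For a finite surjection of varieties, the push-forward of the divisor of a function is the divisor of its norm [13, Proposition 1.4]. Hence $\Phi_*\operatorname{div}(f\circ\Phi)=2^d\operatorname{div}f$. Subtracting and using (11) gives
$$\Phi_*\operatorname{div}(1+\ell_k)=2^{d-1}\operatorname{div}f.$$
The left side is supported in $Y$, which proves the claim.

Apply the claim to $f=x_k$. Then $Y$ is invariant and has dimension $d-1$, so it is an affine subspace by induction.

Choose $x^0\in Z\setminus Y$, and let $f$ be any affine function vanishing on $Y$ and at $x^0$. For $x\in Z$ with $\ell_k(x)\neq0$, the function $\tau\mapsto f(\Phi_\tau(x))$ is affine. It equals $f(x)$ at $0$ and vanishes at $-1/\ell_k(x)$. So $f$ satisfies (11), by density of these $x$.

Since $f(x^0)=0$, the claim forces $f$ to vanish on $Z$. Thus $Z$ lies in the affine span of $Y$ and $x^0$. That span has dimension $d$, so it equals $Z$. ∎

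### D.3 The case $q=1/2$

*The zero set of $J$ is linear.* The ring $\mathcal F[u]/I$ is now a Noetherian domain. The variables generate a proper ideal in it, because $1\notin J$. By Krull's intersection theorem, the powers of this ideal intersect in zero. Proposition 3(i) then gives $J\subset I$, so $J=I\cap\mathbb C[u]$.

The zero set $Z$ of $J$ is therefore the Zariski closure of the values of $\varphi/\kappa$, and it is irreducible. It contains $0$, because $J$ is spanned by pure polynomials of positive order. We check that Lemma 2 applies.

- Outside the special case, the greatest exponent of a multiplier is the degree of its monomial. So pure polynomials are homogeneous and $Z$ is a cone. Combine (4) at $z=0$ with entrywise division by $g(0)$ and with scalings. This shows that $Z$ is invariant under $\Phi_\tau$ with $\ell(x)=Lx$.
- In the special case, put $\tau=\kappa/\chi$, and let $G^1,G^2$ be the columns of $G$. Then $g(z)/\chi=\frac12g(0)+\frac\tau2(G^2-G^1)$. By purity, entrywise division by $g(0)/2$ preserves $Z$. So (4) gives invariance under $\Phi_\tau$ with $\ell(x)=\operatorname{diag}(g(0))^{-1}(G^2-G^1+2Qx)$. This holds for $\tau\in(-1,1)$, and hence for all $\tau$.

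By Lemma 2, $Z$ is a linear space. It is thus the span of the vectors $\varphi(z)$, and it contains $\varphi(0)=\mathbf 1$. Separating the linear and quadratic parts of (4) gives
$$g(z)\odot x\in Z,\qquad x\odot Qx\in Z\qquad(x\in Z).\tag{12}$$

*Minimal relations.* The annihilator $Z^\perp$ is spanned by its nonzero vectors of minimal support. Let $c$ be one of them, with support $S$. By minimality, $c\odot v\in Z^\perp$ if and only if $v$ is constant on $S$. By (12), $g(z)$ is therefore constant on $S$, and so is $Q\mathbf 1$.

The bilinear form $B(x,x'):=c^T(x\odot Qx')$ is alternating on $Z$, by (12). Its left and right kernels coincide, and we call this space $U$.

As the right kernel, $U$ consists of the $x\in Z$ for which $Qx$ is constant on $S$. In particular, $\mathbf 1\in U$. As the left kernel, $U$ contains every vector of $Z$ that agrees on $S$ with a multiple of a member of $U$. Together, these descriptions show that $U$ is invariant under
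$$F_z(x):=x\odot(g(z)+Qx).$$

By Proposition 1,
$$\varphi(z)=\lim_{i\to\infty}F_{z/2}\circ F_{z/4}\circ\dots\circ F_{z/2^i}(\mathbf 1)\in U.$$
So $g(z)+Q\varphi(z)$ is constant on $S$. This means that the laws $\psi_k$, and hence the laws $\pi_k$, agree for all $k\in S$.

Since $c^T\mathbf 1=0$, it follows that $Z^\perp$ is spanned by the differences of unit vectors $\mathbf e_k-\mathbf e_l$ with $\pi_k=\pi_l$. Thus $Z$ is an algebra. It contains $\mathcal A^0$, by (12). Polarizing the second relation in (12) at $\mathbf 1$ gives $Qx+x\odot Q\mathbf 1\in Z$, so $Z$ is $Q$-invariant. Therefore $\mathcal A^*\subset Z$, which proves (9). ∎

## Appendix E. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Proposition 2 and the variance bound for an independent sample give $\|\hat m-\Psi(\vartheta)\|=O_{\mathbb P}(\delta_n)$. By Theorem 2, $\Psi(\vartheta)$ lies outside each compact set $\Psi(\Theta_k)$ with $k<K$. Hence $\hat K=K$ with probability tending to one. On that event,
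$$\|\Psi(\hat\vartheta)-\Psi(\vartheta)\|\le2\|\hat m-\Psi(\vartheta)\|.$$

By Theorem 2 again, the only points of $\Theta_K$ with moment vector $\Psi(\vartheta)$ are the relabelings of $\vartheta$. We use Łojasiewicz's inequality [12, Corollary 2.6.7]. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_1=0$ implies $f_2=0$, then $|f_2|\le C|f_1|^\alpha$ for some $\alpha>0$. Take $f_1=\|\Psi(\cdot)-\Psi(\vartheta)\|$, and let $f_2$ be the distance to the relabelings of $\vartheta$. This gives the rate.

By semialgebraic stratification [12], we can remove from $\Theta_K$ a subset of smaller dimension so that the rest is a relatively open smooth manifold on which $\Psi$ has locally constant rank. At a reduced point of this manifold, the fiber of $\Psi$ is finite. So $\Psi$ is an immersion there and has a Lipschitz local inverse. Together with consistency, this gives $\alpha=1$. ∎

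*Proof of Theorem 4.* The sum $\sum_{t<T}\Delta_{i,r}(t)$ differs from $X_i(T)^r-X_i(0)^r$ by a martingale with variance at most $T\sum_jw_{ij}$. Since $\sum_{i,j}w_{ij}=2$,
$$\frac1n\sum_i\mathbb E\Big|\frac1T\sum_{t<T}n\Delta_{i,r}(t)\Big|\le\frac nT+\sqrt{\frac{2n}T},$$
where $i$ ranges over the regular agents.

Average (2) over time, and replace each $Y_{k,h}$ by its limit using Proposition 2. For $i\in\mathcal V_k$, the numbers $S_{i,h}$ then satisfy (1) in place of $m_{k,h}$, with the bracket in (1) held fixed, up to an error. The expected absolute error, averaged over the agents, is $O(\varepsilon_n+n^{-1/2}+\sqrt{n/T})$. Since $1-q^r>0$, induction on $r$ gives
$$\frac1n\sum_i\mathbb E\|S_i-\mathbf m_{\mathcal C(i)}(\vartheta)\|\le C\big(\varepsilon_n+n^{-1/2}+\sqrt{n/T}\big).$$

By Theorems 1 and 2(ii), the vectors $\mathbf m_k(\vartheta)$ are distinct. By Theorem 3, the vectors $\mathbf m_k(\hat\vartheta)$ converge to them in probability after relabeling. So, with probability tending to one, every mislabeled agent has $\|S_i-\mathbf m_{\mathcal C(i)}(\vartheta)\|\ge c$. Markov's inequality completes the proof. ∎
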